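# Maximal Leakage in Lines of Memoryless Updating Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates reach a monitor through $k$ identical discrete-time servers, each transmitting with a fixed probability $\mu\in(0,1)$ per slot. An adversary watches the timing of the last hop. We consider sources whose support consists of all arrival patterns with at most $g$ consecutive idle slots; the Bernoulli source has $g=\infty$. For first-come first-served servers and $g+1>1/\mu$, we prove that the maximal leakage rate is $\min\{g,\sqrt k\}^{1/3}k^{-2/3}$, up to factors polylogarithmic in $k$ and uniformly in $g$. The upper bound holds even if the adversary knows every service time. For random accumulate-and-dump servers, the rate is of order $k^{-1/2}$ when $g=\infty$ and at most of order $g^2k^{-3/2}$ in general. The two policies therefore have the same leakage exponent for Bernoulli traffic but different exponents for fixed finite $g$. For stable renewal sources with finite variance, both have age of information of order $k$.

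## I. Introduction

The times at which a home sensor reports can reveal what the occupants are doing, even when the reports are encrypted. These reports usually cross many queues before an eavesdropper sees them. Each queue makes them older and also blurs their timing. Many sensors, moreover, send a heartbeat when they have been silent too long, so not every arrival pattern is possible.

In this paper we ask how much timing information survives a long line of servers, and how the answer depends on the longest silence of the source. Privacy is measured by maximal leakage [3] and timeliness by the age of information (AoI) [4].

Sathyavageeswaran, Yates, Sarwate and Mandayam [1] analyzed one server with full-support arrivals. They showed that a memoryless first-come first-served (FCFS) server and a random accumulate-and-dump (RAD) server both leak $\log(1+\mu)$ per slot. They left open networks of servers and sources without full support. Their sequel [2] optimizes two classes of single-server policies and proposes run-length limited sources for future study. Both papers identify the most likely input for each output, a method that does not appear to extend to a line. AoI in multihop networks is studied in [5], [6], and the timing capacity of one queue in [7], [8].

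Queues in series are described by last passage percolation [9], which is exactly solvable for geometric weights [10]. For exponential weights, Basu, Hoffman and Sly [11] proved stretched exponential tails for the number of disjoint geodesics crossing a rectangle of the natural width. Basu, Ganguly, Hammond and Hegde [12] developed the underlying combination of the BK inequality with a count of coarse itineraries, which we also use. Maximal leakage is an exponential moment and maximizes over all inputs. It therefore requires tails that decay faster than exponentially, in all directions, including those near the axes.

Our contribution is the leakage law of the FCFS line up to logarithmic factors (Theorem 1). For fixed $g>1/\mu-1$ the rate is $k^{-2/3+o(1)}$, which is the Kardar–Parisi–Zhang exponent. It crosses over to $k^{-1/2+o(1)}$ as $g$ grows to $\sqrt k$. Instead of finding a most likely input, we fix the service times and count the outputs that remain possible. Each such output is determined by a family of disjoint geodesics, and we prove the required tail bound for these families. A simpler count bounds the leakage of the RAD line (Theorem 2).

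## II. System Model and Paper Overview

Time is slotted, and an update sent in slot $t$ is available to the next node in slot $t+1$. There are $k$ servers in series, all initially empty. We write $X_t=1$ if the first server receives an update at the start of slot $t$, and $Y_t=1$ if the last server transmits in slot $t$. The adversary sees $Y^n$.

Throughout, $\mu\in(0,1)$ is fixed, $q=1-\mu$, and $L=\ln k$. Positive constants $c,C$ depend only on $\mu$ and may change between occurrences. We assume $k\ge k_0(\mu)$. Leakage is measured in nats.

### A. Information Leakage

**Definition 1** ([3]). If $X^n$ has support $\mathcal X_n$, the maximal leakage is
$$\mathcal L(X^n\to Y^n)=\ln\sum_{y^n}\max_{x^n\in\mathcal X_n}P(y^n|x^n).$$

Let $\underline\Lambda$ and $\overline\Lambda$ be the lower and upper limits of $\mathcal L/n$ as $n\to\infty$.

Maximal leakage is at least $I(X^n;Y^n)$ for every input distribution on $\mathcal X_n$ [3]. For upper bounds, let $W$ be the randomness of the servers. Let $\mathcal R(W)$ be the set of outputs produced, given $W$, as $x^n$ ranges over $\mathcal X_n$. Directly from the definition,
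$$\mathcal L(X^n\to Y^n)\le \mathcal L\big(X^n\to (Y^n,W)\big)=\ln E|\mathcal R(W)|. \tag{1}$$

**Definition 2.** For $g\in\{1,2,\dots,\infty\}$, a source is *$g$-limited* if $\mathcal X_n$ is the set of all binary strings with no run of more than $g$ zeros.

### B. Age of Information

The age $A(t)$ is the time since the generation of the freshest update at the monitor. We use $\Delta=\limsup_n n^{-1}\sum_{t\le n}E[A(t)]$.

### C. Server Policies

In each slot, each server independently attempts a transmission with probability $\mu$.

- **FCFS:** The server queues every update, and an attempt sends the oldest one. This is the MBT policy of [1] without thinning.
- **RAD:** The server stores only its freshest unsent update, and an attempt sends it.

Section III treats leakage, Section IV treats age, and Section V compares them. The two percolation lemmas are proved in the Appendix.

## III. Maximal Leakage

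### A. Passage Times and Possible Outputs

In the FCFS line, let $\xi_{j,l}$ be the number of slots that update $j$ waits at the head of queue $l$. These variables are i.i.d., with $\Pr[\xi=x]=\mu q^x$ for $x\ge0$. We regard $\xi_{j,l}$ as the weight of the site in column $j$ and row $l$, and extend the array to $\mathbb Z^2$.

A *path* takes unit steps up or to the right. Its weight $|\pi|$ is the sum over its sites. Its *shape* is $(a,b)$ if it meets $a$ columns and $b$ rows, and $a$ is its *width*. A *geodesic* has maximum weight among paths with the same endpoints. Write $G(a,b)$ for the weight of a geodesic of shape $(a,b)$, and $G_{ij}$ for that of a geodesic from $(i,1)$ to $(j,k)$.

Append ones to $x^n$, which does not affect $Y^n$. Let $z_j$ be the number of zeros before the $j$th one. Then
$$0\le z_j\le n,\qquad 0\le z_{j+1}-z_j\le g.$$
Server $l$ sends update $j$ in slot $d_{j,l}=\max\{d_{j,l-1},d_{j-1,l}\}+1+\xi_{j,l}$, where $d_{j,0}=j+z_j-1$ and $d_{0,l}=-\infty$. Unrolling this recursion gives
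$$T_j:=d_{j,k}-j-k+1=\max_{1\le i\le j}\,(z_i+G_{ij}). \tag{2}$$
An index attaining the maximum is a *root* of $j$.

**Lemma 1.** For each input there are pairwise disjoint geodesics $\pi_1,\dots,\pi_m$ with the following properties. Each $\pi_s$ runs from $(i_s,1)$ to $(j_s,k)$, where $i_s$ is a root of $j_s\le n$. The weights and the triples $(i_s,j_s,z_{i_s})$ determine $Y^n$. If $m^*$ is the largest $m$ over all inputs, then
$$|\mathcal R(\xi)|\le n\,e^{6(n+1)/k}\,k^{3m^*}. \tag{3}$$

*Proof.* Start with $i_1=j_1=1$. Let $j_{s+1}$ be the first $j\in(j_s,n]$ of which $i_s$ is not a root, and stop if there is none. Choose a root $i_{s+1}$ of $j_{s+1}$ and a corresponding geodesic.

Suppose $\pi_s$ and $\pi_{s+1}$ shared a site. By optimality, the root's $z$-value plus the weight collected up to that site would be the same for both. Following $\pi_s$ and then $\pi_{s+1}$ would make $i_s$ a root of $j_{s+1}$, a contradiction. Hence $\pi_{s+1}$ lies strictly to the right of $\pi_s$, and all the paths are disjoint.

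From $j_s$ until the next selected index, $T_j=z_{i_s}+G_{i_sj}$. The triples therefore determine $Y^n$. They form three nondecreasing sequences in $[0,n]$. The number of such sequences of length $m$ is $\binom{n+m}{m}\le k^m(1-1/k)^{-(n+1)}$. Summing over $1\le m\le m^*\le n$ gives (3). ∎

### B. The FCFS Line

Let $\gamma(a,b)=\big(q(a+b)+2\sqrt{qab}\big)/\mu$. To a reference shape $(a_0,b_0)$ we associate the scales
$$\nu=\min\{a_0,b_0\},\qquad \sigma=\sqrt{a_0b_0}\;\nu^{-2/3},\qquad \omega=a_0\nu^{-1/3},$$
and the tangent plane
$$\Gamma(a,b)=\frac{q+\sqrt{qb_0/a_0}}{\mu}\,a+\frac{q+\sqrt{qa_0/b_0}}{\mu}\,b .$$
Here $\sigma$ is the scale of weight fluctuations and $\omega$ that of horizontal wandering. Note that
$$\Gamma(a,b)-\gamma(a,b)=\frac{\sqrt{qa_0b_0}}{\mu}\Big(\sqrt{a/a_0}-\sqrt{b/b_0}\Big)^2. \tag{4}$$

**Lemma 2.** Suppose $\nu\ge C$. In (ii) and (iii), $a_0,b_0$ are integers, and $G,\gamma$ are evaluated at $(a_0,b_0)$.

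(i) For integers $a\ge1$ and $1\le b\le4b_0$, put $K=\nu^{1/3}|a/a_0-b/b_0|$. For $0<\theta\le c\nu^{1/3}$,
$$\ln E\,e^{\theta(G(a,b)-\Gamma(a,b))/\sigma}\le C\theta^3-cK\theta^2 .$$

(ii) For $C\le r\le c\nu^{2/3}$, we have $\Pr[G\le\gamma-r\sigma]\le e^{-cr^{3/2}}$. If also $r\ge C\ln\nu$, this probability is at most $e^{-cr^3}$.

(iii) For $0<\theta\le c$, we have $\ln E\,e^{\theta(G-\gamma)/\sigma}\le-c\theta^2$.

**Lemma 3.** Let $1\le N\le k^2$ and $\nu=\min\{N,k\}$. Consider geodesics from row $1$ to row $k$ that start in $N$ given consecutive columns and have width in $[N,2N)$. The largest number $M$ of pairwise disjoint such geodesics satisfies $M\le\nu$ and
$$\Pr[M\ge m]\le e^{-mL^3}\qquad\text{for all } m\ge\nu^{1/3}L^{12}.$$

We also use the van den Berg–Kesten–Reimer (BK) inequality [17]. For independent coordinates, the probability that several events are certified by pairwise disjoint sets of coordinates is at most the product of their probabilities.

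**Theorem 1.** Let $\rho=\min\{g,\sqrt k\}^{1/3}k^{-2/3}$. For a $g$-limited source and $k\ge k_0(\mu)$ FCFS servers,
$$\overline\Lambda\le C\rho\,(\ln k)^{13}.$$
This bound remains valid if the adversary also observes the array $\xi$. If $g+1>1/\mu$, then
$$\underline\Lambda\ge c\rho/\ln k .$$

*Proof of the upper bound.* We sort the geodesics of Lemma 1 by width. One of width at least $k^2$ meets a column divisible by $k^2$, so there are at most $n/k$ of these.

For the others, let $N_0=\lceil L^4\rceil$, and let $N$ range over the numbers $2^tN_0\le k^2$, $t\ge0$. Class $N$ contains the widths in $[N,2N)$, and class $N_0$ also contains all smaller widths. There are at most $3L$ classes. Put $\nu=\min\{N,k\}$ and $h_N=\nu^{1/3}L^{12}$.

Divide the columns into blocks $B=(\beta N,(\beta+1)N]$. Let $M_B\le\nu$ be the largest number of disjoint class-$N$ geodesics starting in $B$. Lemma 3 applies to $M_B$ when $N>N_0$, while $M_B\le h_N$ when $N=N_0$. Blocks with $\beta<6$ contribute at most $18kL$ geodesics in all. Assume from now on that $\beta\ge6$.

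Set $c_2=\sqrt q/(3\mu)$, so that $\gamma(6N,k)-\gamma(3N,k)\ge3c_2\sqrt{Nk}$.

- Call $B$ *irregular* if the passage time across the preceding $6N$ columns and all $k$ rows is less than $\gamma(6N,k)-c_2\sqrt{Nk}$. By Lemma 2(ii), this has probability at most $e^{-c\nu^2}$.
- Call a path from row $1$ to row $k$ within the columns $(\beta N,(\beta+3)N]$ *heavy* if its weight exceeds $\gamma(3N,k)+c_2\sqrt{Nk}$. Let $H_B$ be the largest number of disjoint heavy paths. Lemma 2(i) and BK give $\Pr[H_B\ge m]\le e^{-c\nu m}$.

Suppose $B$ is regular and some non-heavy $\pi_s$ of class $N$ starts in it. Compare its root with the competing index $(\beta-6)N+1$ in (2). Since weights are nonnegative,
$$z_{(\beta+1)N}-z_{(\beta-6)N+1}\ge c_2\sqrt{Nk}. \tag{5}$$
As $0\le z_j\le n$, at most $7n/(c_2\sqrt{Nk})$ blocks satisfy (5). As the increments of $z$ are at most $g$, none does unless $N\ge ck/g^2$.

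Define $U_B=\nu\,\mathbf 1\{B\text{ irregular}\}+H_B+(M_B-h_N)_+$, which does not depend on the input. For every input,
$$m\le\frac nk+18kL+\sum_{N\ge ck/g^2}\frac{7n\,h_N}{c_2\sqrt{Nk}}+\sum_BU_B .$$
The terms of the first sum are at most $CnL^{12}k^{-1/2}N^{-1/6}$. Summing over the geometric sequence of classes gives
$$m^*\le CnL^{12}\rho+18kL+\sum_BU_B. \tag{6}$$

Since $\nu\ge L^4$, the three tail bounds and Hölder's inequality give $E\,e^{81L^2U_B}\le1+1/k$. Each $U_B$ depends only on the columns $((\beta-6)N,(\beta+3)N]$. Blocks of one class with the same residue of $\beta$ modulo $9$ are therefore independent. There are at most $27L$ such families, each with at most $n$ blocks. Hölder's inequality across the families yields
$$E\,k^{3\sum_BU_B}\le(1+1/k)^n .$$
Combining this with (1), (3) and (6) proves the upper bound. ∎

*Proof of the lower bound.* Restricting the inputs, we may assume $g\le\lceil\sqrt k\rceil$. Since $g$ is an integer exceeding $q/\mu$, we have $q/\mu\le(1-2c_1)g$ for some $c_1=c_1(\mu)>0$.

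Use the reference shape $(N,k)$ with $N=\lceil C_3k/g^2\rceil$. Let $v=(q+\sqrt{qk/N})/\mu$ be the horizontal slope of $\Gamma$. Choosing $C_3$ large ensures that $v\le(1-c_1)g$ and that $\nu$ exceeds any prescribed constant.

Let $D=\lceil L\omega\rceil$, and take independent fair bits $V_s$, $s\ge1$. Send the input
$$z_i=\lfloor vi+f(i)\rfloor,\qquad f(i)=\sum_sV_s\big(8L\sigma-c_1v|i-sD|\big)_+ .$$
Because $\sigma/\omega\le Cv\nu^{-1/3}$, each tent in $f$ has half-width less than $D/2$. The increments of $z$ lie in $[0,g]$, so the input is allowed.

Put $j=sD+N-1$ and $\tau_s=vsD+\gamma(N,k)$. Decide that $V_s=1$ if $T_j>\tau_s+2L\sigma$. With $R_i=G_{ij}-\Gamma(j-i+1,k)$, equation (2) shows that $T_j$ is within $1$ of
$$\tau_s+\max_i\big(f(i)+R_i\big),$$
and does not exceed it.

If $V_s=1$, then $f(sD)=8L\sigma$. By Lemma 2(ii), the decision is correct with probability at least $3/4$.

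If $V_s=0$, we consider two ranges of $i$.

- For $|i-sD|\le D/2$ we have $f(i)=0$. Lemma 2(i) with $\theta=1$ gives $\Pr[R_i>2L\sigma]\le Ck^{-2}$. There are at most $CLk$ such indices.
- For the other indices, $f(i)\le8L\sigma$ and $K_i=|i-sD|/\omega\ge L/2$. Lemma 2(i), with $\theta$ a sufficiently large constant, gives $\Pr[R_i>-6L\sigma]\le Ce^{-4K_i}$. These probabilities sum to at most $C/k$.

Thus each bit is decoded with error probability at most $1/4$. The string $Y^n$ determines the decisions for $n/((v+1)D)-O_k(1)$ bits. Since the bits are independent, Fano's inequality gives $I(X^n;Y^n)\ge c$ per decoded bit. Finally, $(v+1)D\le CL/\rho$. ∎

### C. The RAD Line

**Theorem 2.** For a $g$-limited source and $k\ge k_0(\mu)$ RAD servers,
$$\overline\Lambda\le C\min\{g,\sqrt k\}^2\,k^{-3/2}.$$
If $g=\infty$, then also $\underline\Lambda\ge ck^{-1/2}$.

*Proof.* Shift the clock of server $l$ by $l-1$ slots, and extend the attempts to all integer times. Let $\phi_l(t)$ be the last attempt of server $l$ at or before $t$. This server transmits during $(s,t]$ exactly when it receives an update during $(\phi_l(s),\phi_l(t)]$. With $\Phi=\phi_1\circ\cdots\circ\phi_k$, the shifted output at $t$ therefore indicates an arrival in $(\Phi(t-1),\Phi(t)]$.

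Apart from the one interval that may straddle the origin, this bit can depend on the input only on the event
$$E_t=\{1\le\Phi(t)-\Phi(t-1)\le g\}.$$
Hence $|\mathcal R|\le2^{1+F}$, where $F$ counts the events $E_1,\dots,E_n$ that occur.

The successive images of $t-1$ and $t$ are coalescing walks with geometric steps. On $E_t$ their difference stays positive, and its transition probabilities are at most those of a symmetric aperiodic walk with finite variance. Such a walk, started at $y\ge1$, stays positive for $k$ steps with probability at most $Cy/\sqrt k$. Its point probabilities are at most $C/\sqrt k$ [19].

Split the $k$ steps into thirds and reverse the last third. The probability of staying positive and going from $1$ to $y$ is then at most $Cyk^{-3/2}$. Thus
$$p:=\Pr[E_t]\le C\min\{g^2,k\}\,k^{-3/2}.$$

List the events $E_t$ that occur and keep every second one, beginning with the first. The walks certifying different retained events never meet, so they inspect disjoint attempt variables. There are $F'\ge F/2$ retained events. Expanding $4^{F'}=(1+3)^{F'}$ over subsets and applying BK gives $E\,2^F\le(1+3p)^n$. Now use (1).

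For $g=\infty$, let $D=\lceil C\sqrt k\rceil$ and send an update at time $sD$ according to the $s$th fair bit. The variable $t-\Phi(t)$ has mean $kq/\mu$ and variance $kq/\mu^2$. By Chebyshev's inequality, the output window of length $D$ centered at $sD+kq/\mu$ reveals that bit with probability at least $3/4$. Fano's inequality completes the proof. ∎

## IV. Age of Information

**Theorem 3.** Suppose the interarrival times $Z_j\ge1$ are i.i.d., with finite variance and $E[Z]>1/\mu$. For the FCFS line, $k\le\Delta\le C'k$, where $C'$ depends on $\mu$ and the law of $Z$. For the RAD line,
$$\Delta=\frac{E[Z^2]}{2E[Z]}+\frac12+\frac k\mu .$$

*Proof.* The RAD formula follows by repeating the sampling argument of [1], [5]. The age at the input is sampled at the independent time $\Phi(t)$, and the line adds $k+E[t-\Phi(t)]=k/\mu$.

In the FCFS line, every update takes at least $k$ slots, which gives the lower bound. Update $j$ has delay $D_j=T_j-z_j+k+1$. Since $E[Z-1]>q/\mu$, identity (7) in the Appendix provides constants $\lambda,C'>0$ and $\eta<1$ such that
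$$E\,e^{\lambda(G_{ij}-z_j+z_i)}\le e^{C'k}\eta^{\,j-i}.$$
To obtain them, take $u$ close to $\ln q$ and then $\lambda$ small. Summing over $i$ shows that $E[D_j^2]=O(k^2)$ uniformly in $j$. The total age over $n$ slots is at most $\sum_{j\le n+1}Z_j(D_j+Z_j)+O(n)$. The Cauchy–Schwarz inequality now gives the upper bound. ∎

## V. Maximal Leakage vs Average AoI

Fix a source as in Theorem 3 and let $k$ grow. We take it to be either Bernoulli, or to have $Z$ supported on all of $\{1,\dots,g+1\}$. Theorems 1–3 give the following leakage rates in terms of the age $\Delta=\Theta(k)$.

| Line | Bernoulli source | Fixed finite $g$ |
|---|---|---|
| FCFS | $\Delta^{-1/2+o(1)}$ | $\Delta^{-2/3+o(1)}$ |
| RAD | $\Theta(\Delta^{-1/2})$ | $O(\Delta^{-3/2})$ |

With Bernoulli arrivals, one slow RAD server has leakage of order $1/\Delta$ [1]. The same delay spread over many fast hops buys much less privacy.

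A heartbeat improves the exponent of both lines, but by different amounts. For fixed $g$, the FCFS line leaks more than the RAD line by a factor of at least $k^{5/6-o(1)}$. Thus the support of the source can separate two policies that are equally private under full support at one hop.

## VI. Conclusions and Future Work

We determined, up to logarithmic factors, the maximal leakage rate of a line of identical memoryless FCFS servers for every run-length limit $g>1/\mu-1$. Disclosing all service times changes this rate by at most a polylogarithmic factor.

The logarithmic gap in Theorem 1 remains open, and we made no attempt to optimize its power. We also do not prove a matching lower bound for RAD lines with finite $g$. Unequal servers and general service distributions would require replacements for the exactly solvable estimates in Lemma 2.

## References

[1] N. Sathyavageeswaran, R. D. Yates, A. D. Sarwate and N. Mandayam, "Privacy leakage in discrete-time updating systems," *Proc. ISIT*, 2022; arXiv:2205.15630.

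[2] N. Sathyavageeswaran, A. D. Sarwate, N. B. Mandayam and R. D. Yates, "Balancing timeliness and privacy in discrete-time updating systems," arXiv:2512.13439.

[3] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[4] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *Proc. INFOCOM*, 2012.

[5] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, 2020.

[6] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," arXiv:1712.10061.

[7] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 1996.

[8] A. S. Bedekar and M. Azizoğlu, "The information-theoretic capacity of discrete-time queues," *IEEE Trans. Inf. Theory*, 1998.

[9] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

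[10] K. Johansson, "Shape fluctuations and random matrices," *Comm. Math. Phys.*, 2000.

[11] R. Basu, C. Hoffman and A. Sly, "Nonexistence of bigeodesics in integrable models of last passage percolation," arXiv:1811.04908.

[12] R. Basu, S. Ganguly, A. Hammond and M. Hegde, "Interlacing and scaling exponents for the geodesic watermelon in last passage percolation," arXiv:2006.11448.

[13] E. M. Rains, "A mean identity for longest increasing subsequence problems," arXiv:math/0004082.

[14] E. Emrah, C. Janjigian and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285.

[15] S. Groathouse, C. Janjigian and F. Rassoul-Agha, "Non-existence of non-trivial bi-infinite geodesics in geometric last passage percolation," arXiv:2112.00161.

[16] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, 2010.

[17] J. van den Berg and H. Kesten, *J. Appl. Probab.*, 1985; D. Reimer, *Combin. Probab. Comput.*, 2000; for general product spaces, R. Arratia, S. Garibaldi and A. W. Hales, *Bernoulli*, 2018.

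[18] R. Koekoek, P. A. Lesky and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, Springer, 2010, §9.10.

[19] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

## Appendix

### Proof of Lemma 2

Estimates of this type are known for exponential weights [14], [16]. We give a proof for geometric weights because we need uniformity in the aspect ratio.

**Part (i).** Say that a geometric variable has parameter $p$ if it equals $x\ge0$ with probability $(1-p)p^x$. Let $\varphi(u)=e^u/(1-e^u)$, and for $\ln q<u<0$ put
$$\ell_u(a,b)=a\varphi(u)+b\varphi(\ln q-u).$$

Add a row $0$ with parameter $e^u$, a column $0$ with parameter $qe^{-u}$, and weight zero at the origin. The Burke property of this model [15, §3] says that passage times from the origin have i.i.d. geometric increments with parameter $e^u$ along each row.

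Let $H\ge G(a,b)$ be the passage time to $(a,b)$, and let $J$ be the total weight of column $0$ up to row $b$. Then $H-J$ is a sum of $a$ such increments. In $E\,e^{\lambda(H-J)}$, absorb the factor $e^{-\lambda J}$ by changing the parameter of column $0$ to $qe^{-u-\lambda}$. In the resulting model, for $\lambda>0$ and $u+\lambda<0$,
$$E\,e^{\lambda G(a,b)}\le E\,e^{\lambda H}=\exp\int_u^{u+\lambda}\ell_t(a,b)\,dt. \tag{7}$$
This is the identity of [13], [14]; see also [15].

Choose $u_0$ with $\varphi(u_0)=(q+\sqrt{qb_0/a_0})/\mu$, so that $\ell_{u_0}=\Gamma$. Using $\varphi'=\varphi(1+\varphi)$, we find
$$a_0\varphi'(u_0)=b_0\varphi'(\ln q-u_0)\asymp\max\{a_0,b_0\}=\sigma^2\nu^{1/3}. \tag{8}$$
Both slopes of $\Gamma$ are at most $C\sigma\nu^{-1/3}$. For $|t-u_0|\le c\nu^{1/3}/\sigma$, the values of $\varphi(t)$ and $\varphi(\ln q-t)$ change by only a bounded factor. Consequently,
$$|\ell'_{u_0}(a,b)|\ge cK\sigma^2,\qquad \ell_t''(a,b)\le C\sigma^3(1+K\nu^{-1/3}).$$
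Take $\lambda=\theta/\sigma$. In (7), integrate on the side of $u_0$ where the linear Taylor term is nonpositive. This gives the bound $-cK\theta^2+C\theta^3(1+K\nu^{-1/3})$, and (i) follows since $\theta\le c\nu^{1/3}$.

**Part (ii).** By symmetry, assume $\nu=a_0\le b_0$. Let $p_j$ be the orthonormal Meixner polynomials for the weight $\binom{x+b_0-a_0}{x}q^x$ on $x\ge0$. By [10, Prop. 1.3] and Andréief's identity,
$$\Pr[G\le t]=\det\big[\langle p_i,\mathbf 1\{x\le t+\nu-1\}p_j\rangle\big]_{0\le i,j<\nu}.$$
The recurrence [18] is $xp_j=A_{j+1}p_{j+1}+B_jp_j+A_jp_{j-1}$, where
$$A_j=\frac{\sqrt{qj(j+b_0-a_0)}}{\mu},\qquad B_j=\frac{j+(j+b_0-a_0+1)q}{\mu}.$$

Put $\psi=\frac12+(x-B_\nu)/(4A_\nu)$ and $\eta=r\sigma/(4A_\nu)\asymp r\nu^{-2/3}$. We may assume $\eta\le1/2$. Since $B_\nu+2A_\nu\ge\gamma+\nu$,
$$\Pr[G\le\gamma-r\sigma]\le\det\mathcal G, \tag{9}$$
where $\mathcal G$ is the compression of $\mathbf 1\{\psi\le1-\eta\}$ to polynomials of degree less than $\nu$. Its eigenvalues lie in $[0,1]$.

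Multiplication by $\psi$ is tridiagonal in the basis $p_j$. For $|j-\nu|\le\nu/2$, row $j$ equals $(\frac14,\frac12,\frac14)$ up to errors $O((|j-\nu|+1)/\nu)$. Let $d=\lfloor\delta\eta\nu\rfloor$, with $\delta$ a small constant, and let
$$V=\operatorname{span}\{p_j:\nu-2d\le j<\nu-d\}.$$

*Mass near the edge.* Fix $p_j\in V$. For $1\le D\le\nu^{2/3}$, expand $M_D=\langle p_j,\psi^Dp_j\rangle$ over closed lazy walks of length $D$. A walk with maximum displacement $S$ has weight equal to its probability times $\exp(O(D(d+S)/\nu))$.

The return probability is of order $D^{-1/2}$. Given a return, $S/\sqrt D$ has uniformly sub-Gaussian tails. Since $D^{3/2}\le\nu$, choosing $\delta$ small gives
$$cD^{-1/2}e^{-\eta D/50}\le M_D\le CD^{-1/2}e^{\eta D/50}. \tag{10}$$

Take an even $D'\in[C_4/\eta,2C_4/\eta]$, and let $D=2D'+1$. For $r$ large in terms of $C_4$, we have $2D\le\nu^{2/3}$. Put $P_j=\langle p_j,\mathbf 1\{\psi>1-\eta/2\}p_j\rangle$. Negative values of $\psi$ contribute negatively to the odd moment $M_D$, so
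$$M_D\le e^{-\eta D'/2}M_{D'}+\sqrt{M_{2D}P_j}.$$
For large $C_4$, (10) makes the first term at most $M_D/2$. Hence $P_j\ge c\sqrt\eta$, and
$$\sum_{p_j\in V}P_j\ge cd\sqrt\eta\ge cr^{3/2}. \tag{11}$$
The first claim follows from $\det\mathcal G\le e^{-\operatorname{tr}(I-\mathcal G)}$.

*Small eigenvalues.* By (11), $V$ has a subspace $V'$ of dimension at least $cr^{3/2}-1$ on which
$$\|f\,\mathbf 1\{\psi>1-\eta/2\}\|^2\ge\|f\|^2/\nu.$$
Let $Q$ be the Chebyshev polynomial of degree $d$ in $\psi$, rescaled to $[-\eta,1-\eta]$. Let $\tilde Q$ be that of degree $2d$, rescaled to $[-\eta,1+\eta]$.

For small $\delta$, the compression of $\psi$ to the indices $|j-\nu|\le4d$ has spectrum in $[-\eta,1+\eta]$. Computing $\tilde Qf$ for $f\in V$ involves only these indices, so $\|\tilde Qf\|\le\|f\|$.

The standard Chebyshev polynomials satisfy $\mathsf T_{2d}(1+y)\ge\mathsf T_d(1+4y)$ for $y\ge0$. Hence $|Q|\le|\tilde Q|$ when $\psi<-\eta$, and so $Q^2\le1+\tilde Q^2$ whenever $\psi\le1-\eta$. When $\psi>1-\eta/2$, we have $Q\ge\mathsf T_d(1+\eta)\ge\frac12e^{cr^{3/2}}$.

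For nonzero $f\in V'$, the polynomial $Qf$ has degree less than $\nu$, and
$$\frac{\|Qf\,\mathbf 1\{\psi\le1-\eta\}\|^2}{\|Qf\|^2}\le8\nu e^{-cr^{3/2}}.$$
By the min–max principle, $\mathcal G$ has at least $\dim V'$ eigenvalues this small. For $r\ge C\ln\nu$, (9) now gives $e^{-cr^3}$.

**Part (iii).** Apply (7) at $(a_0,b_0)$ with $u=u_0$ and $\lambda=2\theta/\sigma$. The variable $Z=(H-\gamma)/\sigma$ then satisfies $E\,e^{2\theta Z}\le e^{C\theta^3}$.

Now $H$ is at least the sum of two independent variables. The first is the total of the first $\lfloor\omega\rfloor$ weights in row $0$. By (8), its variance is of order $\sigma^2$. The second is the passage time across the remaining $a_0-\lfloor\omega\rfloor$ columns. By (4) and (ii), it is at least $\Gamma(a_0-\lfloor\omega\rfloor,b_0)-C\sigma$ with probability at least $1/2$.

The Berry–Esseen theorem applied to the first variable gives $\Pr[Z\ge1]\ge c$, uniformly in $\theta$. Therefore
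$$2\big(E\,e^{\theta Z}-1\big)=E\,e^{2\theta Z}-1-E\big(e^{\theta Z}-1\big)^2\le C\theta^3-c\theta^2 .$$
Since $G\le H$, this proves (iii) for small $\theta$. ∎

### Proof of Lemma 3

We first allow the endpoints in Lemma 2 to vary over short intervals. The device of extending paths to common endpoints is standard; see, for example, [12].

**Lemma 4.** There are constants $\theta,\epsilon,c_0>0$ with the following property. Let $(a_0,b_0)$ be a reference shape with $\nu\ge C$, and let $b\in[b_0/2,2b_0]$ be an integer. Let $I,J$ be intervals of at most $\epsilon\omega$ columns, and put
$$S=\sigma^{-1}\max_\pi\big(|\pi|-\Gamma(\text{shape of }\pi)\big),$$
where $\pi$ runs from $I\times\{1\}$ to $J\times\{b\}$. Then $E\,e^{\theta S}\le e^{-c_0}$.

*Proof.* For a small fixed $\theta$, every shape $(a',b')$ with $b_0/2\le b'\le4b_0$ satisfies
$$E\,e^{\theta(G(a',b')-\Gamma(a',b'))/\sigma}\le e^{-2c_0}. \tag{12}$$
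If $K\ge1$, this follows from Lemma 2(i). If $K<1$, the shape is comparable to $(a_0,b_0)$, and it follows from Lemma 2(iii) and $\gamma\le\Gamma$.

Enlarge the rectangle spanned by $I\times\{1\}$ and $J\times\{b\}$ at both ends, by $\lceil\epsilon^{3/2}a_0\rceil$ columns and $\lceil\epsilon^{3/2}b_0\rceil$ rows. Condition on rows $1,\dots,b$, and choose a path attaining $S$. The passage time of the enlarged rectangle is at least the weight of this path plus the passage times of two corner rectangles. These are independent of the conditioning, and the three shapes add up to the enlarged shape.

For $\nu$ large in terms of $\epsilon$, each corner rectangle has fluctuation scale $O(\epsilon^{1/2}\sigma)$. By (4), it also has $\Gamma-\gamma=O(\epsilon^{1/2}\sigma)$. By Lemma 2(ii), its passage time is at least $\Gamma-\epsilon^{1/4}\sigma$ with probability $1-o(1)$ as $\epsilon\to0$. Applying (12) to the enlarged rectangle gives
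$$(1-o(1))\,e^{-2\theta\epsilon^{1/4}}\,E\,e^{\theta S}\le e^{-2c_0}.$$
Choose $\epsilon$ small. ∎

We now prove Lemma 3. Number the starting columns $1,\dots,N$. Disjoint geodesics start in different columns, and all of them meet column $N$. Hence $M\le\nu$. We may therefore assume $\nu^{1/3}L^{12}\le m\le\nu$, which implies $\nu\ge L^{18}$.

Let $\sigma,\omega$ be the scales of $(N,k)$. All paths below lie in $[1,3N]\times[1,k]$, so a bounded number of sites can be chosen in at most $k^C$ ways.

Call a shape $(a,b)$ *admissible* if $N/4\le a\le2N$ and $k/2\le b\le k$. Its scales are comparable to those of $(N,k)$. For a path $\pi$ of admissible shape $(a,b)$, define:

- its *deficit*, $(\gamma(a,b)-|\pi|)/\sigma$;
- its *bend*, the maximum of $|a'-ab'/b|$ over the shapes $(a',b')$ of its initial segments.

**Step 1: Bent paths.** For $K\ge C$ and $r\le cK^2$,
$$\Pr[\text{some admissible path has bend}\ge K\omega\text{ and deficit}\le r]\le k^Ce^{-cK^3}. \tag{13}$$

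The event is empty unless $K\le2\nu^{1/3}$. Fix the endpoints and cut the path just after a site realizing its bend. The two pieces lie in disjoint rectangles. Use the path's shape as the reference shape. The values of $\Gamma$ at the shapes of the two pieces add up to at most $\gamma(a,b)+C\sigma$.

Lemma 2(i) and Markov's inequality bound the probability for this cut by
$$\exp\big(C\theta^3-cK\theta^2+C\theta(r+1)\big).$$
Take $\theta$ to be a small multiple of $K$, and sum over the endpoints and the cut.

**Step 2: Crowded paths.** Fix an interval $Q$ of at least $k/2$ rows, fix $r\in[L^7,2\nu^{1/2}]$, and put $w=r\omega$.

Consider a path from the first to the last row of $Q$, with first column $i$ and last column $j$. Give it the *label* $(\lceil i/w\rceil,\lceil j/w\rceil)$. The *axis* of a label $(\alpha,\beta)$ joins column $\alpha w$ in the first row to column $\beta w$ in the last row. Call the path *tame* if it is admissible, has deficit at most $r$, and has bend at most $w$. A tame path stays within $3w$ columns of its axis.

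For $p=\lceil C_1r^2\rceil$ with $C_1$ large, we claim that
$$\Pr[\text{there are $p$ disjoint tame paths with a common label}]\le e^{-cpr^{3/2}}. \tag{14}$$

Divide $Q$ into $R=\lceil C_2r^{3/2}\rceil$ bands of nearly equal height. Note that $\nu/R\ge c\nu^{1/4}$. Divide the columns into cells of length a small multiple of $\omega R^{-2/3}$, so that Lemma 4 applies in each band. A path's *itinerary* lists the cells in which it enters the bands and the cell in which it ends.

Fix a shape $(a,b)$ and an itinerary. Apply Lemma 4 in each band with reference shape $(a/R,b/R)$, obtaining independent variables $S_1,\dots,S_R$. Consecutive pieces of a path share one column, and the horizontal slope of $\Gamma$ is at most $C\sigma\nu^{-1/3}$. A path with this shape and itinerary and with deficit at most $r$ therefore forces
$$\sum_uS_u\ge-CrR^{1/3}-CR(R/\nu)^{1/3}.$$
For $C_2$ large, Markov's inequality bounds this probability by $e^{-c_0R/2}$. By BK, $p$ disjoint paths with prescribed shapes and itineraries exist with probability at most $e^{-c_0pR/2}$.

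At each band boundary, only $W_0\le CrR^{2/3}\le Cr^2$ cells are near a given axis. Disjoint paths are ordered from left to right. The number of joint itineraries is thus at most
$$\binom{p+W_0}{W_0}^{R+1}\le e^{c_0pR/8}$$
for $C_1$ large. The label and the shapes can be chosen in at most $k^{Cp}$ ways. Since $R\ge L^{10}$, (14) follows.

**Step 3: Slow corridors.** Let $h=\lfloor k/(4\lceil L\rceil)\rfloor$. Remove $h$ rows from each end of $Q$ to obtain $Q'$, and suppose $Q'$ has at least $k/2$ rows. The *corridor* of a label consists of the sites in the rows $Q'$ within $5w$ of its axis.

Call the label *slow* if there are two sites, in the first and last rows of $Q'$, such that:

- they are within $3w$ of the axis and span an admissible shape;
- every path joining them inside the corridor has deficit at least $r/4$.

This event depends only on the weights in the corridor. If it occurs, then a geodesic between the two sites either has deficit at least $r/4$, or has smaller deficit and bend greater than $w$. By Lemma 2(ii) and (13), a label is slow with probability at most $k^Ce^{-cr^3}$.

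Consider a chain of distinct labels in the coordinatewise order. If two of them are $D$ positions apart, their coordinate sums differ by at least $D$. Their axes are then at least $cDw/L$ apart throughout $Q'$. Keeping every $\lceil CL\rceil$th label makes the corridors disjoint. Independence and a union bound give
$$\Pr[\text{there is a chain of at least $W$ slow labels}]\le e^{-cr^3W/L}. \tag{15}$$

**Step 4: Conclusion.** By Lemma 2(ii), every admissible geodesic has deficit at most $\nu^{1/2}$, except on an event of probability $k^Ce^{-c\nu^{3/2}}$. By (13) and BK, the probability that there are $m/2$ disjoint admissible paths with deficit at most $\nu^{1/2}$ and bend at least $N/10$ is at most $e^{-c\nu m}$. Both bounds are at most $e^{-mL^4}$.

Suppose that $M\ge m$ and neither exception occurs. Then at least $m/2$ of the geodesics have bend less than $N/10$.

For $0\le t\le\lceil L\rceil$, let $Q_t=[1+th,k-th]$. For each of these geodesics, its restriction $\pi^t$ to $Q_t$ is an admissible geodesic. Put
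$$r_t=\max\{L^7,\ \text{deficit of }\pi^t\}\le\nu^{1/2}.$$
Since $2^{-L}\nu^{1/2}<1$, there is a $t<\lceil L\rceil$ with $r_{t+1}\ge r_t/2$. Let $r$ be the least power of two with $r\ge r_t$. Then $\pi^t$ has deficit at most $r$. Moreover, if $r>4L^7$, then $\pi^{t+1}$ has deficit at least $r/4$.

There are at most $CL^2$ pairs $(t,r)$, so $m'\ge cm/L^2$ geodesics share one pair. Fix this pair and use Steps 2 and 3 with $Q=Q_t$. Among the tame restrictions with each label, form as many groups of $p$ as possible. One of the following must hold.

1. At least $m'/2$ restrictions are not tame. By (13) and BK, this has probability at most $e^{-cm'r^3}$.
2. There are at least $m'/(4p)$ complete groups. By (14) and BK, this has probability at most $e^{-cm'r^{3/2}}$.
3. The tame restrictions have at least $m'/(4p)$ distinct labels.

In the third case the labels form a chain, because the paths are disjoint. A chain has at most $2+6\nu^{1/3}/r$ members, so $m'\le C(r^2+r\nu^{1/3})$. If $r\le4L^7$, this contradicts $m'\ge c\nu^{1/3}L^{10}$ and $\nu^{1/3}\ge L^6$.

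Hence $r>4L^7$. Each corresponding $\pi^{t+1}$ is a geodesic with deficit at least $r/4$, so its label is slow. By (15), the third case has probability at most $e^{-cm'r/L}$.

Each of the three bounds is at most $e^{-cmL^4}$. Summing over $(t,r)$ and adding the two exceptional events gives $\Pr[M\ge m]\le e^{-mL^3}$ for $k\ge k_0(\mu)$. ∎
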